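# Sharp limits on containment in the nonreciprocal field theory of shepherding at bounded densities

Claude

*Autonomous unpublished manuscript*

## Abstract

In the field theory of shepherding of Lama, di Bernardo and Klapp, decisions enter through a herder drift $v_1\rho^{\rm T}$ proportional to the target density. We determine, up to constant factors, how well any choice of $v_1$ can contain the targets in one and two dimensions. We assume that $|v_1|\le V$, that both densities stay below a fixed ceiling, and that the goal is a ball of radius $R\ge 1/V$ with volume proportional to the number of targets $N_T$. The rule may otherwise depend on position, time and the whole state. We prove that a contained herd has a halo of mean density at least $c/(Vr)$ at distance $r$, out to the diffusion length. We then construct an eventually periodic rule that attains this order. In a periodic box of side $L\ge4R$, the least number of stray targets is therefore of order $\min\{N_T,V^{-1}\log(L/R)\}$ in one dimension and $\min\{N_T,L/V\}$ in two. Every steady state at the same herder density loses a fixed fraction of the herd. In unbounded space, a large herd can be held for a time exponential in $VN_T$ on the line, but only of order $(VN_T)^2$ in the plane.

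## I. Introduction

Many control problems ask one population of agents to steer another that cannot be actuated. In shepherding, herders must keep diffusing targets inside a goal region. A continuum description turns the design of the herders' decisions into the choice of a few coupling functions. One can then ask for the best performance over all such choices.

Lama, di Bernardo and Klapp [1] derived such a description from a rule for target selection and trajectory planning. Its distinctive term is a herder current $v_1(x)\rho^{\rm H}\rho^{\rm T}$. They showed that a nonconstant $v_1$ rules out homogeneous steady states, and they found confined steady states numerically in one dimension. They also proposed $v_1$ as a control input and asked what nonlinear terms in the selection rule would change. This leaves open how much a better $v_1$ can gain.

Related work addresses other aspects of the problem; see Ref. [5] for a recent review. For the agent model, Lama and di Bernardo [2] found numerically that sparse herds are harder to control, and related this to percolation. For leader–follower equations with a freely chosen leader velocity, there are conditions on the leader mass needed for a stationary profile [3], and a control design for shepherding [4]. In those models the leaders' speed is not tied to the follower density. Without $v_1$, the equations of Ref. [1] are a pursuit–evasion system of the kind for which Tao and Winkler [6] studied existence and relaxation to homogeneous states. We know of no earlier bound on containment for these equations that holds over all decision rules.

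Here we find the optimal order of containment for bounded $v_1$ and bounded densities. The drift $v_1\rho^{\rm T}$ weakens where targets are scarce. We show that this forces an algebraic tail in the target density, however the herders are coordinated in space and time. Steady states fall far short of this limit, and a cascade of oscillating herder layers reaches it.

Several of our tools have precedents. The lower bound uses the pursuit–evasion entropy of Ref. [6] and a logarithmic estimate in the spirit of Moser [7]. The latter is built from a functional similar to those used for chemotaxis with singular sensitivity [8]. Confinement by periodically moving leaders appears in Ref. [9], and the pumping of Brownian particles by time-dependent forces is well known [10,11]. We prescribe the output and read off the control, as in flatness-based design [12], and switch the control on by a quasi-static deformation [13].

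## II. Results

### A. Field equations and admissible decision rules

Write $u=\rho^{\rm T}$ and $h=\rho^{\rm H}$. The dimensionless equations of Ref. [1] are

$$\partial_tu=\nabla\cdot\mathbf p,\qquad \mathbf p=(1+\alpha u)\nabla u+ku\nabla h, \tag{1}$$

$$\partial_th=\nabla\cdot\mathbf q,\qquad \mathbf q=(1+\alpha h)\nabla h-v_2h\nabla u-h\mathbf W,\qquad \mathbf W=v_1u. \tag{2}$$

The constant $\alpha$ comes from short-range repulsion, while $k$ also contains the long-range repulsion of targets by herders. Hence $k>\alpha>0$. We work in dimension $d=1$ or $2$, in a periodic box of side $L$ or in $\mathbb R^d$, where we set $L=\infty$. For $d=2$, $v_1$ is a vector field.

Fix a density ceiling $\rho_m$ and an exponent $\theta\in(0,1]$. We call a solution *admissible with gain $V$* if

$$|\mathbf W|\le Vu^\theta,\qquad 0<u,h\le\rho_m. \tag{3}$$

The theory of Ref. [1] is the case $\theta=1$, where the first condition reads $|v_1|\le V$. Smaller $\theta$ describes herders that respond more strongly to sparse targets. The drift $\mathbf W(x,t)$ need only be measurable, so it may come from any feedback law, including one with memory or global information.

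The function $v_2(x)$ is given and satisfies $1/b\le v_2\le b$ and $|\nabla v_2|\le bV$ for a fixed $b$. This covers positive constants and the positive function derived in Ref. [1]. Solutions are understood in the sense of distributions, with $1/u,1/h$ locally bounded and $\nabla u,\nabla h$ locally square integrable in space and time.

The goal is the ball $G=B_R$ about the origin. The number of targets is $N_T=\rho_G|G|$, with $\rho_G\in(0,\rho_m)$ fixed. The contained fraction is $\chi(t)=N_T^{-1}\int_Gu$, and we call the other targets *strays*. In a box, $\bar h$ denotes the mean herder density. Brackets $\langle\cdot\rangle$ denote the average over a time interval $[0,T]$, and $\hat u(r)$ is the average of $u$ over that interval and over $|x|=r$.

Positive constants $c,C$, and those implied by $\asymp$, depend only on $k,\alpha,b,\theta,\rho_m,\rho_G$ and, where it is prescribed, $\bar h$. They do not depend on $V,R,L$ or $T$. The results are expressed through

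$$\mathcal N(\ell)=\int_R^\ell(Vr)^{-1/\theta}r^{d-1}\,dr. \tag{4}$$

For $\theta=1$ this is $V^{-1}\log(\ell/R)$ when $d=1$, and $(\ell-R)/V$ when $d=2$.

### B. Steady states lose a fixed fraction of the herd

Let $\Phi(u)=\log u+\alpha u$, so that $\mathbf p=u\nabla(\Phi(u)+kh)$. For a steady state in a box, testing (1) with $\Phi(u)+kh$ shows that this quantity is constant. Hence $\log u\ge\log\sup u-kh$.

If $L\ge4R$, the complement of $G$ fills at least half the box, so the mean of $h$ there is at most $2\bar h$. Jensen's inequality and $\sup u\ge N_T/L^d$ then give

$$1-\chi\ge\tfrac12e^{-2k\bar h}, \tag{5}$$

whatever $v_1$ and $v_2$ are. This elementary bound is a local analogue of the feasibility conditions of Ref. [3].

Steady states also reveal a second obstruction. In a radial steady state both currents vanish, and eliminating $\partial_rh$ gives

$$-\Big[\frac1k\Big(\frac1h+\alpha\Big)\Big(\frac1u+\alpha\Big)+v_2\Big]\partial_ru=v_1u,$$

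where $v_1$ is the radial component. Thus $|\partial_r(1/u)|\le(k/\alpha)|v_1|$, and for bounded $v_1$ the density cannot decay faster than $1/r$. Time dependence removes the obstruction (5). It does not remove this one.

### C. Every admissible rule leaves an algebraic halo

**Theorem 1.** *Let $VR\ge1$. If an admissible solution on $[0,T]$ has $\langle\chi\rangle\ge1/2$, then*

$$\hat u(r)\ge c\,(Vr)^{-1/\theta}\qquad\text{for }R\le r\le\min\{L/2,\sqrt T\}. \tag{6}$$

No symmetry is assumed, and the initial state is arbitrary. In particular, the hyperbolic tangent used in Ref. [1] to measure the interface width cannot describe the far tail of a long-lived admissible solution.

The difficulty is that the targets feel $\nabla h$, on which (3) gives no pointwise bound. Herders can be driven hard where targets are dense and then spread into regions where targets are scarce. We control this effect through the ratio $u/(h+h_0)^{k/\alpha}$, with a suitable constant $h_0$ (see Methods).

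### D. A cascade of pumps attains the bound

**Theorem 2.** *Fix $\bar h\in(0,\rho_m)$. There are $c_0,C>0$ with the following property. Suppose that $4R\le L<\infty$ and $\mathcal N(L/2)\le c_0N_T$. Then some admissible solution starts from the homogeneous state $(u,h)=(N_T/L^d,\bar h)$, becomes time-periodic after a finite time, and from then on satisfies*

$$u(x,t)\le C\,(V|x|)^{-1/\theta}\qquad\text{for all }x\text{ in the box outside }G. \tag{7}$$

The rule divides space into concentric shells. In each shell the herders oscillate without net motion and sustain a fixed drop in $\Phi(u)$. Outer shells are wider and slower, so that the sparse targets there provide enough drift to run them.

Let $N^*_{\rm out}$ be the infimum of $\limsup_{T\to\infty}N_T\langle1-\chi\rangle$ over admissible solutions starting from this homogeneous state.

**Corollary.** *For fixed $\bar h\in(0,\rho_m)$, $VR\ge1$ and $4R\le L<\infty$,*

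$$N^*_{\rm out}\asymp\min\{N_T,\ \mathcal N(L/2)\}. \tag{8}$$

For the lower bound, take $T\ge L^2$. Either $\langle\chi\rangle<1/2$, or we may integrate (6). For the upper bound, integrate (7) when Theorem 2 applies, and take $\mathbf W=0$ otherwise.

At fixed $L/R$ and $\theta=1$, the best stray fraction is thus of order $1/(VL)$ in both dimensions. By (5), this improves on every steady state by a factor of order $VL$.

### E. One and two dimensions differ in large domains

Take $\theta=1$ and $VR$ large. By Theorems 1 and 2, the largest box in which half the herd can be held indefinitely has $\log(L/R)\asymp VN_T$ for $d=1$, but $L\asymp VN_T$ for $d=2$. In unbounded space, containment is always temporary.

**Theorem 3.** *Let $\theta=1$, and let $VR$ exceed a sufficiently large constant. Let $T_*$ be the supremum of the times $T$ for which some admissible solution on $\mathbb R^d\times[0,T]$ has $\chi(t)\ge1/2$ throughout. The initial state is free, and the number of herders may be infinite. Then*

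$$\log(T_*/R^2)\asymp VN_T\quad(d=1),\qquad\qquad T_*\asymp(VN_T)^2\quad(d=2). \tag{9}$$

## III. Discussion

At bounded densities, these results separate three ways of refining the theory of Ref. [1].

First, one can keep higher powers of the selectivity in the exponential weight of the selection rule. If the other approximations are unchanged, this only alters the functions $v_1$ and $v_2$. As long as $v_2$ stays positive, it changes constants and cannot remove the $1/r$ halo.

Second, one can let the rule depend on time. This removes the steady-state bound (5) without adding herders.

Third, one can change the response to sparse targets. The integral $\mathcal N(\infty)$ is finite exactly when $\theta<1/d$. This is therefore the condition for holding a large fixed herd in boxes of every size. The linear response fails it marginally in one dimension and by a power in two. The resulting minimum herd size in two dimensions, of order $L/V$, is a continuum counterpart of the threshold observed in Ref. [2], with a different scaling.

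The results have limits. The density ceiling is a hypothesis expressing finite packing; we do not derive it from the equations. The constants are not optimized, so we make no quantitative prediction at the simulation parameters of Ref. [1]. We do not treat the agent model or higher orders of the gradient expansion. The rule of Theorem 2 is open-loop, and we neither prove its stability nor bound its transient. Whether a time-independent $v_1(x)$ can attain (8) through spontaneous oscillations remains open.

## IV. Methods

### A. A local entropy estimate

In Secs. A–C we consider an admissible solution, extended periodically to $\mathbb R^d$ if $L<\infty$. The function $\phi(x)$ is Lipschitz with compact support. The chain rule used below follows by mollifying in time, since $\mathbf p$ and $\mathbf q$ are locally square integrable.

**Lemma 1.** *We have*
$$\Big\langle\int\phi^2|\nabla u|^2\Big\rangle\le C\int\big[|\nabla\phi|^2+(V^2+T^{-1})\phi^2\big].$$

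*Proof.* Let $S=(v_2/k)(u\log u-u)+h\log h-h$. The terms in $\nabla u\cdot\nabla h$ cancel, leaving

$$\begin{aligned}\frac d{dt}\int\phi^2S={}&-\int\phi^2\Big[\frac{v_2}k\Big(\frac1u+\alpha\Big)|\nabla u|^2+\Big(\frac1h+\alpha\Big)|\nabla h|^2-\mathbf W\cdot\nabla h\Big]\\&-\int\Big[\frac{\log u}k\,\nabla(\phi^2v_2)\cdot\mathbf p+\log h\,\nabla(\phi^2)\cdot\mathbf q\Big].\end{aligned}$$

Put $I=|\nabla u|^2/u+|\nabla h|^2/h$. By (3), $|\mathbf p|\le C\sqrt{uI}$ and $|\mathbf q|\le C\sqrt h(\sqrt I+V)$. The function $\sqrt y\log y$ is bounded on $(0,\rho_m]$. Young's inequality therefore bounds the right side by
$$-c\int\phi^2I+C\int(|\nabla\phi|^2+V^2\phi^2).$$
Average in time, using $|S|\le C$ and $|\nabla u|^2\le\rho_mI$. ∎

### B. A logarithmic estimate for sparse targets

Set $\kappa=k/\alpha>1$, and define $h_0>0$ by $2k^2h_0^2=\kappa(\kappa-1)$. Put

$$\tilde h=h+h_0,\qquad z=u/\tilde h^{\kappa}.$$

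By (3), $\tilde h\asymp1$ and $z\asymp u$. For levels $0<\lambda<\Lambda$ define the decreasing function

$$g(z)=\log\frac{z^2+\Lambda^2}{z^2+\lambda^2},\qquad m=g(0)=2\log\frac\Lambda\lambda.$$

**Lemma 2.** *There is a constant $z_*\in(0,1]$ such that, if $\Lambda\le z_*$ and $m\ge1$,*

$$\Big\langle\int\phi^2|\nabla g(z)|^2\Big\rangle\le Cm\int\Big(|\nabla\phi|^2+\frac{\phi^2}T\Big)+CV^2\Lambda^{2\theta}\int\phi^2. \tag{10}$$

*Proof.* **Scalar inequalities.** Let

$$\omega=-zg'=\frac{2z^2(\Lambda^2-\lambda^2)}{(z^2+\lambda^2)(z^2+\Lambda^2)}\le2.$$

From $1-1/y\le\log y\le y-1$ and $\log(1+y)\le y^\theta/\theta$ we obtain

$$\omega\le2g,\qquad 2z^2g\le(z^2+\Lambda^2)\,\omega,\qquad g\le\theta^{-1}(\Lambda/z)^{2\theta}. \tag{11}$$

Define $f(z)=z\int_z^\infty g(y)y^{-2}dy$. Then $0\le f\le g$, $f-zf'=g$ and $z^2f''=\omega$. Using $y^2+\lambda^2\ge(y+\lambda)^2/2$,

$$|f'(z)|=\int_z^\infty\frac{\omega(y)}{y^2}dy\le\frac{4(\Lambda^2-\lambda^2)}{(z^2+\Lambda^2)(z+\lambda)},\qquad\text{so}\qquad(zf')^2\le8\omega. \tag{12}$$

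**The functional.** Let $F(u,h)=\tilde h^\kappa f(z)$. Then $0\le F\le Cm$, $F_u=f'$ and $F_h=\kappa\tilde h^{\kappa-1}g$. By (1) and (2),

$$\frac d{dt}\int\phi^2F=-\int\phi^2\mathcal D-2\int\phi\,\nabla\phi\cdot\mathbf j, \tag{13}$$

where $\mathcal D=\nabla F_u\cdot\mathbf p+\nabla F_h\cdot\mathbf q$ and $\mathbf j=F_u\mathbf p+F_h\mathbf q$. With $\mathbf X=\nabla\log z$ and $\mathbf Y=\nabla\log\tilde h$, these are

$$\mathcal D=\tilde h^\kappa\Big[\omega\mathbf X\cdot\Big(\frac{\mathbf p}u-\kappa\frac{\mathbf q}{\tilde h}\Big)+\kappa(\kappa-1)g\,\mathbf Y\cdot\frac{\mathbf q}{\tilde h}\Big],\qquad \mathbf j=\tilde h^\kappa\Big[zf'\frac{\mathbf p}u+\kappa g\frac{\mathbf q}{\tilde h}\Big].$$

Since $\nabla\log u=\mathbf X+\kappa\mathbf Y$,

$$\frac{\mathbf p}u=\mathbf X+(\kappa+k\tilde h)\mathbf Y+\alpha\nabla u,\qquad \frac{\mathbf q}{\tilde h}=(1+\alpha h)\mathbf Y-\frac h{\tilde h}(v_2\nabla u+\mathbf W).$$

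The choice $\kappa\alpha=k$ now gives the cancellation on which the proof rests:

$$\frac{\mathbf p}u-\kappa\frac{\mathbf q}{\tilde h}=\mathbf X+kh_0\mathbf Y+O(|\nabla u|+|\mathbf W|).$$

By $\omega\le2g$ and the choice of $h_0$, the remaining cross term satisfies
$$kh_0\,\omega|\mathbf X||\mathbf Y|\le\tfrac12\omega|\mathbf X|^2+\tfrac12\kappa(\kappa-1)g|\mathbf Y|^2.$$

Put $Q=\omega|\mathbf X|^2+g|\mathbf Y|^2$ and $E=g(|\nabla u|^2+|\mathbf W|^2)$. Young's inequality gives $\mathcal D\ge cQ-CE$. From (11), (12), $g\le m$ and $m\ge1$ we also get $|\mathbf j|^2\le Cm(Q+E)$. Thus (13) yields

$$\frac d{dt}\int\phi^2F\le-c\int\phi^2Q+C\int\phi^2E+Cm\int|\nabla\phi|^2. \tag{14}$$

**The error term.** By (3) and (11), $g|\mathbf W|^2\le CV^2\Lambda^{2\theta}$. Where $z\le z_*$, the middle inequality in (11) and $\Lambda\le z_*$ give

$$g|\nabla u|^2\le Cz^2g\,(|\mathbf X|^2+|\mathbf Y|^2)\le Cz_*^2Q.$$

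Fix $z_*$ so small that this contribution is absorbed by half of the negative term in (14). Where $z>z_*$ we have $g\le C\Lambda^{2\theta}$, and we apply Lemma 1.

Finally, average (14) in time. Use $0\le F\le Cm$, $\Lambda^{2\theta}\le1\le m$, and $|\nabla g(z)|^2=\omega^2|\mathbf X|^2\le2Q$. This gives (10). ∎

### C. Proof of Theorem 1

Let $P(s,\lambda)$ be the fraction of pairs $(t,\mathbf n)$, with $t\in[0,T]$ and $|\mathbf n|=1$, for which $z(s\mathbf n,t)>\lambda$. For $d=1$ the directions are $\mathbf n=\pm1$. For almost every pair, $z$ is locally absolutely continuous along the ray $s>0$. We propagate a lower bound on $P$ outward from the goal.

**Starting radius.** Define $\iota$ by $\rho_m\iota^d=\rho_G/4$. The ball $B_{\iota R}$ holds at most $N_T/4$ targets. Since $\langle\chi\rangle\ge1/2$, some $r_*\in(\iota R,R)$ has $\hat u(r_*)\ge\rho_G/4$. At that radius, $u>\rho_G/8$ for a fraction at least $p_0=\rho_G/(8\rho_m)$ of the pairs. Hence there is a constant $z_0\in(0,z_*]$ with

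$$P(r_*,\lambda)\ge p_0\qquad\text{for }\lambda\le z_0. \tag{15}$$

**Radii and levels.** Fix $r$ as in (6). Put $s_j=r\exp(1-2^j)$ for $j\ge-1$, so that $s_0=r$. Choose $n\ge0$ with $s_{n+1}\le r_*<s_n$, and redefine $s_{n+1}=r_*$. For constants $A\ge3$ and $\varepsilon>0$ to be chosen, set

$$\lambda_0=\varepsilon(Vr)^{-1/\theta},\qquad \lambda_{j+1}=\lambda_je^{m_j/2},\qquad m_j=A(j+1)^2.$$

Since $\sum_{i\le j}m_i\le A(j+1)^3$, there is $C_A$, depending only on $A$, such that

$$\lambda_{j+1}\le C_A\lambda_0\exp(2^{j-2}). \tag{16}$$

Because $VR\ge1$, we have $\exp(2^n)<er/r_*\le CVr$ and $(Vr)^{-1/\theta}\le1/(Vr)$. Hence $\lambda_{n+1}\le CC_A\varepsilon$. We take $\varepsilon$ small enough that this is at most $z_0$.

**One step.** For $0\le j\le n$, apply Lemma 2 with $(\lambda,\Lambda)=(\lambda_j,\lambda_{j+1})$. Take $\phi=1$ on $B_{s_j}$ and $\phi=0$ outside $B_{s_{j-1}}$. In between, let $\phi$ be affine in $|x|$ for $d=1$, and affine in $\log|x|$ for $d=2$.

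Put $\Gamma_j=\int_{s_{j+1}}^{s_j}s^{1-d}ds$. For $d=1$, $\Gamma_j\le s_j$ and $\int|\nabla\phi|^2\le C/s_j$. For $d=2$, $\Gamma_j\le2^j$ and $\int|\nabla\phi|^2=4\pi\,2^{-j}$. In both cases

$$\Gamma_j\int|\nabla\phi|^2\le C,\qquad \Gamma_j\int\phi^2\le Cr^2\,2^j\exp(-2^j). \tag{17}$$

Suppose a pair $(t,\mathbf n)$ has $z>\lambda_{j+1}$ at radius $s_{j+1}$ and $z\le\lambda_j$ at radius $s_j$. Then $g\le\log2$ at the first point and $g\ge m_j-\log2$ at the second. The difference is at least $m_j/2$, so the Cauchy–Schwarz inequality gives

$$\int_{s_{j+1}}^{s_j}|\partial_sg(z)|^2s^{d-1}ds\ge\frac{m_j^2}{4\Gamma_j}.$$

Lemma 2 bounds the fraction of such pairs. Using (16), (17), $T\ge r^2$ and $\theta\le1$, we find

$$P(s_{j+1},\lambda_{j+1})-P(s_j,\lambda_j)\le\frac{C\Gamma_j}{m_j^2}\Big\langle\int\phi^2|\nabla g(z)|^2\Big\rangle\le\frac C{m_j}+C(C_A\varepsilon)^{2\theta}\,2^j\exp(-2^{j-1}).$$

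**Summation.** Summing over $j$ and using (15),
$$P(r,\lambda_0)\ge p_0-C/A-C(C_A\varepsilon)^{2\theta}.$$
Choose $A$ large and then $\varepsilon$ small, so that the right side is at least $p_0/2$. Since $u\ge h_0^\kappa z$, we obtain $\hat u(r)\ge h_0^\kappa\lambda_0p_0/2$, which is (6). ∎

### D. An exact pump

We build solutions backwards. Suppose that $u>0$ and $\mu$ satisfy $\partial_tu=\nabla\cdot(u\nabla\mu)$. For a constant $h_*$, set

$$h=h_*+\frac{\mu-\Phi(u)}k. \tag{18}$$

Then (1) holds. If $h>0$ and $\partial_th=-\nabla\cdot\mathbf J$, then (2) holds with

$$\mathbf W=\frac{\mathbf J+(1+\alpha h)\nabla h}h-v_2\nabla u. \tag{19}$$

A pump must sustain a constant drop in $\mu$ while exchanging neither targets nor herders with its surroundings. Otherwise a fast inner pump would force currents that the outer region cannot support. The next lemma provides such a pump. The weight $\nu(y)=1+\beta y$ accounts for the curvature of a shell.

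**Lemma 3.** *For all sufficiently small $|a|$ and $|\beta|$ there are functions $U>0$ and $\Psi$ of $(y,\tau)\in[0,1]\times\mathbb R$, $2\pi$-periodic in $\tau$ and of class $C^5$ in $(y,\tau,a)$, such that:*

1. *$\nu\,\partial_\tau U=\partial_y(\nu U\partial_y\Psi)$;*
2. *$(U,\Psi)=(1,0)$ near $y=0$, and $(U,\Psi)=(1,-a^2)$ near $y=1$;*
3. *$\int_0^1(U-1)\nu\,dy=0$, and $\int_0^1(\Psi-\log U)\nu\,dy$ is independent of $\tau$;*
4. *$\|U-1\|_{C^1}+\|\Psi\|_{C^1}\le C|a|$, with norms taken in $(y,\tau)$, uniformly in $\beta$.*

*Proof.* For a small displacement $\eta(y,\tau)$ with compact support in $0<y<1$, put

$$U=1-\nu^{-1}\partial_y(\nu\eta),\qquad \Psi=-\int_0^y\frac{\partial_\tau\eta}U\,dy'. \tag{20}$$

This gives property 1 and the first halves of properties 2 and 3. Near $y=1$ it gives $U=1$ and $\partial_y\Psi=0$.

Choose $\zeta,\varphi_1,\varphi_2\in C_c^\infty(0,1)$, with $\zeta\ne0$ and with $\varphi_1,\varphi_2$ dual to the functions $1$ and $1-y$ under integration. Take

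$$\eta=a\,(\zeta''\cos\tau+\zeta'''\sin\tau)+c_1(\tau)\varphi_1+c_2(\tau)\varphi_2.$$

We seek periodic $c_1,c_2\in C^6$ of mean zero, and numbers $B_1,B_2$, such that

$$\Psi(1,\tau)+B_1=0,\qquad \int_0^1(\Psi-\log U)\nu\,dy+B_2=0. \tag{21}$$

Near the origin, the left sides define a smooth map of $(c_1,c_2,B_1,B_2,a,\beta)$ into pairs of periodic $C^5$ functions. Its derivative in the first four arguments at the origin is $(B_1-\dot c_1,\,B_2-\dot c_2)$, which is an isomorphism. The implicit function theorem gives a solution depending smoothly on $(a,\beta)$. It vanishes for $a=0$, which proves property 4.

The functions $\zeta''$ and $\zeta'''$ are orthogonal to $1$ and $y$. So the derivative of (21) in $a$ vanishes at the origin, and $c_i=O(a^2)$ when $\beta=0$.

Average the first equation of (21) over a period. Since $\partial_\tau\eta$ has mean zero,

$$B_1=\frac1{2\pi}\int_0^{2\pi}\!\!\int_0^1\partial_\tau\eta\,\Big(\frac1U-1\Big)dy\,d\tau=a^2\,\Xi(a,\beta),$$

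with $\Xi$ smooth. For $\beta=0$ we have $1/U-1=\partial_y\eta+O(a^2)$, so

$$\Xi(0,0)=\frac12\int_0^1\big[(\zeta''')^2-\zeta''\zeta''''\big]dy=\int_0^1(\zeta''')^2dy>0.$$

Using $a\sqrt\Xi$ as the new parameter $a$ makes $B_1=a^2$. ∎

### E. Proof of Theorem 2

**Geometry.** Fix $\varsigma\in(0,1)$ with $\rho_G\varsigma^{-d}<\rho_m$. We will choose a large integer $n_0$, then a large $K$, and then a small $c_0$. Define

$$a_*^2=\frac{\log2}{\theta n_0},\qquad w_j=\frac KV\,2^{\lfloor j/n_0\rfloor},\qquad r_0=\varsigma R,\qquad r_{j+1}=r_j+2w_j.$$

Let $n$ be the largest index with $r_n\le L/2$. Since $\mathcal N(L/2)\ge\mathcal N(2R)\ge cN_T(VR)^{-1/\theta}$, taking $c_0$ small ensures $r_0\ge n_0w_0$. Then, for all $j$,

$$w_j\le r_j/n_0,\qquad r_{j+1}-r_0\le4n_0w_j. \tag{22}$$

For $j\ge n_0$, the first inequality holds because each of the preceding $n_0$ widths is at least $w_j/2$. The second follows by summing a geometric series.

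**Periodic solutions.** Take amplitudes $a_0,\dots,a_{n-1}\in[0,a_*]$ and an outer density $u_n>0$. Define $u_j$ by $\Phi(u_j)=\Phi(u_{j+1})+a_j^2$. Let $\vartheta$ decrease smoothly from $1$ to $0$ on $[0,1]$ and be constant near both ends. In each of the two shells below, $y\in[0,1]$ is the distance from its inner edge divided by $w_j$.

| Region | Target density | $\mu$ |
|---|---|---|
| $r\le r_0$ | $u=u_0$ | $\Phi(u_0)$ |
| $r_j\le r\le r_j+w_j$ | $\Phi(u)=\Phi(u_{j+1})+a_j^2\vartheta(y)$ | $\Phi(u_j)$ |
| $r_j+w_j\le r\le r_{j+1}$ | $u=u_{j+1}U(y,t/w_j^2)$ | $\Phi(u_j)+\Psi(y,t/w_j^2)$ |
| $r\ge r_n$ | $u=u_n$ | $\Phi(u_n)$ |

The two shells together form *stage $j$*. The pump in the second shell is that of Lemma 3, with $a=a_j$ and $\beta=(d-1)w_j/(r_j+w_j)\le1/n_0$. The pieces agree near their common boundaries and solve $\partial_tu=\nabla\cdot(u\nabla\mu)$. They have the common period $2\pi w_{n-1}^2$.

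The total target mass is constant in time. As a function of $u_n$ it has positive derivative and range $(0,\infty)$, and it is nondecreasing in each $a_j$. Choose $u_n$ so that the mass equals $N_T$. Then $u_0\le\rho_G\varsigma^{-d}$.

Define $h$ by (18). In pump $j$,

$$k(h-h_*)=a_j^2+\Psi-\log U-\alpha u_{j+1}(U-1).$$

By property 3, the number of herders in each pump is constant. Thus $\partial_th=-\nabla\cdot\mathbf J$ for a radial current $\mathbf J$ supported in the pumps. Choose $h_*$ so that $h$ has mean $\bar h$. Then $|h-\bar h|\le Ca_*$. Fix $n_0$ so large that Lemma 3 applies and

$$\tfrac12\le U\le2,\qquad u\le\rho_m,\qquad |h-\bar h|\le\tfrac12\min\{\bar h,\rho_m-\bar h\}.$$

In stage $j$, the quantities $|\nabla u|$, $|\nabla h|$ and $|\mathbf J|$ are at most $Ca_j/w_j$. Hence (19) gives

$$|\mathbf W|\le Ca_j/w_j\ \text{ in stage }j,\qquad \mathbf W=0\ \text{ outside the stages}, \tag{23}$$

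with $C$ independent of $K$.

**All pumps at full amplitude.** Let every $a_j=a_*$. Then $\log(u_0/u_j)=ja_*^2-\alpha(u_0-u_j)$, so

$$u_j^\theta\asymp u_0^\theta\,2^{-j/n_0}\asymp u_0^\theta\,\frac K{Vw_j}, \tag{24}$$

again with constants independent of $K$.

If $r\ge R$ lies in stage $j$, then (22) gives $(1-\varsigma)r\le4n_0w_j$. Since $r_{n+1}>L/2$, it also gives $(1-\varsigma)L/2\le4n_0w_n$. Together with (24), these prove (7), with a constant depending on $K$.

The number of strays is therefore at most $C_K\mathcal N(L/2)$. For $c_0$ small this is at most $N_T/2$. As $u\le2u_0$ everywhere, it follows that $u_0\ge\rho_G/4$.

In stage $j$ we have $u\ge u_{j+1}/2$. Equations (23) and (24) now give $|\mathbf W|\le(C/K)Vu^\theta$, with $C$ independent of $K$. Fix $K$ so that

$$|\mathbf W|\le\tfrac12Vu^\theta. \tag{25}$$

**A path from the homogeneous state.** Raise the amplitudes from $0$ to $a_*$ one at a time, from the outermost to the innermost. Parametrize this path smoothly by $s\in[0,1]$, constant near both ends, and extend it as a constant for $s>1$. We obtain periodic solutions $(u^s,h^s)$ with currents $\mathbf J^s$ and fixed masses. The solution at $s=0$ is homogeneous.

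By the monotonicity of the mass, $u_n$ never falls below its final value along the path. If $a_j>0$, all amplitudes farther out equal $a_*$, so $u_{j+1}$ is also at least its final value. If $a_j=0$, then $\mathbf W=0$ in stage $j$. Thus (25) holds for every $s$.

**Following the path slowly.** Since $\partial_su^s$ has spatial mean zero, the elliptic equation
$$\nabla\cdot(u^s\nabla\psi^s)=\partial_su^s$$
has a unique solution of mean zero on the box. By elliptic regularity, $\psi^s$ is $C^1$ in $(s,t)$ with values in $C^2$. It is periodic in $t$ and vanishes wherever the path is constant. For small $\epsilon>0$, set

$$u=u^{\epsilon t},\qquad h=h^{\epsilon t}+\frac\epsilon k\,\psi^{\epsilon t}.$$

Then (1) holds exactly. The residual $\varrho=\partial_th+\nabla\cdot\mathbf J^{\epsilon t}$ has spatial mean zero and is uniformly $O(\epsilon)$ in $C^1$ of the box. Take $\mathbf J=\mathbf J^{\epsilon t}-\nabla\Delta^{-1}\varrho$, and define $\mathbf W$ by (19). Then (2) also holds exactly.

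The functions $h$ and $\mathbf W$ differ from those of the periodic solutions by $O(\epsilon)$, with constants that may now depend on all parameters. The densities $u^s$ have a positive minimum. So (25) and the margin in the bounds on $h^s$ give (3) for small $\epsilon$. The solution is homogeneous at $t=0$ and equals the full-amplitude periodic solution for $t\ge1/\epsilon$. ∎

### F. Proof of Theorem 3

If $T\ge R^2$, integrating (6) gives $\mathcal N(\sqrt T)\le CN_T$. This proves the upper bounds in (9). For $d=2$ we use also $R\le VR^2\le CVN_T$.

For the lower bounds, define $\ell$ by $\mathcal N(\ell)=c_*N_T$, with $c_*$ a small constant chosen after $K$. For large $VR$ we have $\ell\ge2R$ and $r_0\ge n_0w_0$. Inside $B_\ell$, use the full-amplitude cascade of Sec. E, with $L/2$ replaced by $\ell$ and $h_*=\bar h=\rho_m/2$. By (22), $w_n\asymp\ell$. It remains to attach an integrable tail.

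**A diffusing tail.** Choose a smooth, positive, radial function $U_0\le1$ that equals $1$ on $B_3$, is proportional to $e^{-|x|}$ for large $|x|$, and satisfies $|\nabla U_0|\le U_0$. Let $U^0(x,\tau)$ be its evolution under the heat equation. Then $U^0\le1$ and $|\nabla U^0|\le U^0$ at all times. For $|x|\ge2$, set $U=U^0$ and $\Psi=\log U^0$.

On the shell $|x|=1+y$, $0\le y\le1$, use (20) with $\beta=d-1$ and

$$\eta=-(1-\vartheta(y))\int_0^\tau\partial_rU^0\,d\tau'+c_1(\tau)\varphi_1+c_2(\tau)\varphi_2.$$

Here $\varphi_1,\varphi_2\in C_c^\infty(0,1)$ are now dual to $1$ and $\int_y^1\nu$. Near $y=0$ we have $(U,\Psi)=(1,0)$. Near $y=1$ we have $U=U^0$, and $\Psi-\log U$ is independent of $y$. Impose

$$(\Psi-\log U)(1,\tau)=0,\qquad\int_0^1(\Psi-\log U)\nu\,dy=0. \tag{26}$$

These equations are affine in $(\dot c_1,\dot c_2)$, with matrix $-\mathrm{Id}$ at $\tau=c_1=c_2=0$. They therefore form an ordinary differential equation, which has a local solution with $c_i(0)=0$. At $\tau=0$ it gives $\dot c_i=0$, so $(U,\Psi)=(1,0)$ on the shell. Hence, on a fixed interval $[0,\tau_0]$, we have $|U-1|+|\Psi|\le a_*$ on the shell, with bounded first derivatives. The first condition in (26) matches the shell to the exterior.

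**Admissibility.** For $|x|\ge\ell$ and $t\le\tau_0\ell^2$, set
$$u=u_nU(x/\ell,t/\ell^2),\qquad \mu=\Phi(u_n)+\Psi(x/\ell,t/\ell^2).$$
The total target mass is conserved, and we choose $u_n$ so that it equals $N_T$. By (24), the number of strays is at most
$$C_K\mathcal N(\ell)+Cu_n\ell^d\le C_K'\,\mathcal N(\ell).$$
This is at most $N_T/2$ for small $c_*$. As before, $u_0\ge\rho_G/4$, so $u_n\asymp K/(V\ell)$.

In the tail, (18) reads $k(h-h_*)=\Psi-\log U-\alpha(u-u_n)$. For large $n_0$ and $VR$ the right side is small, so $h$ stays close to $\rho_m/2$. By the second condition in (26), we may take
$$\mathbf J=\frac\alpha k\,u\nabla\mu+\mathbf J_1,$$
where $\mathbf J_1$ is supported in $\ell\le|x|\le2\ell$ and $|\mathbf J_1|\le C/\ell$.

Equation (19) gives $|\mathbf W|\le C/\ell\le(C/K)Vu$ in that shell, and $|\mathbf W|\le Cu/\ell$ beyond it. Both are at most $Vu$ when $K$ and then $VR$ are large. Inside $B_\ell$, (25) holds as before.

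The solution is thus admissible with $\chi\ge1/2$, and $T_*\ge\tau_0\ell^2$. Finally, $\ell=Re^{c_*VN_T}$ for $d=1$, and $\ell\ge c_*VN_T$ for $d=2$. This proves the lower bounds in (9). ∎

## References

[1] A. Lama, M. di Bernardo and S. H. L. Klapp, Nonreciprocal field theory for decision-making in multi-agent control systems, *Nat. Commun.* **16**, 8450 (2025); arXiv:2503.01112.

[2] A. Lama and M. di Bernardo, Shepherding and herdability in complex multiagent systems, *Phys. Rev. Research* **6**, L032012 (2024).

[3] G. C. Maffettone, A. Boldini, M. Porfiri and M. di Bernardo, Leader-follower density control of spatial dynamics in large-scale multi-agent systems, *IEEE Trans. Autom. Control* **70**, 6783 (2025).

[4] B. Di Lorenzo, G. C. Maffettone and M. di Bernardo, A continuification-based control solution for large-scale shepherding, *Eur. J. Control* **86**, 101324 (2025).

[5] M. di Bernardo, Multi-scale control of large agent populations: from density dynamics to individual actuation, arXiv:2603.15160.

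[6] Y. Tao and M. Winkler, Existence theory and qualitative analysis for a fully cross-diffusive predator-prey system, arXiv:2004.00529.

[7] J. Moser, A Harnack inequality for parabolic differential equations, *Commun. Pure Appl. Math.* **17**, 101 (1964).

[8] M. Winkler, Global solutions in a fully parabolic chemotaxis system with singular sensitivity, *Math. Methods Appl. Sci.* **34**, 176 (2011).

[9] K. Elamvazhuthi, S. Wilson and S. Berman, Confinement control of double integrators using partially periodic leader trajectories, arXiv:1510.00109.

[10] K. M. Jansons and G. D. Lythe, Stochastic Stokes drift, *Phys. Rev. Lett.* **81**, 3136 (1998).

[11] A. Gomez-Marin and J. M. Sancho, Brownian pump powered by a white-noise flashing ratchet, *Phys. Rev. E* **77**, 031108 (2008).

[12] M. Fliess, J. Lévine, P. Martin and P. Rouchon, Flatness and defect of non-linear systems: introductory theory and examples, *Int. J. Control* **61**, 1327 (1995).

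[13] J.-M. Coron and E. Trélat, Global steady-state controllability of one-dimensional semilinear heat equations, *SIAM J. Control Optim.* **43**, 549 (2004).
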